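\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Estimation Guarantee of Generalized Power Method
for Heteroscedastic Probabilistic PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heteroscedastic probabilistic principal component analysis (HPPCA) models data
whose noise level varies from sample to sample. For its non-convex likelihood
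problem, Wang, Jiang, Liu, and So proved that a suitably initialized generalized
power method (GPM) approaches the ground truth geometrically, down to a threshold
set by the sampling residual. We give a short, self-contained proof of their
theorem. The idea is to compare each GPM update with one explicit competitor, a
rotation of the current iterate generated by a commutator. Only Ky Fan's
inequality and elementary matrix analysis are needed. The argument also gives
more than the original theorem: its constants are explicit, every positive
stepsize is allowed, and the limiting distance is bounded linearly in the
residual instead of by its square root.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) gives every sample the same weight, which is
wasteful when some samples are much noisier than others. Heteroscedastic
probabilistic PCA (HPPCA) \cite{HGBF} addresses this by assigning a separate noise
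variance to each group of samples. The price is computational. Even with known
variances and signal strengths, the likelihood attaches a different quadratic
form to each column of an orthonormal frame, and one eigendecomposition no longer
maximizes it. The generalized power method (GPM) \cite{JNRS} is an inexpensive
iteration for this problem. Its accuracy as an estimator of the planted frame
(the \emph{ground truth}) is the subject of this paper.

\paragraph{Related works}
Two lines of work give guarantees for HPPCA. The first concerns the
\emph{optimization problem}. Gilman, Burer, and Balzano \cite{GBB} studied the
tightness of a semidefinite relaxation. Wang, Chen, Jiang, and Balzano
\cite{WCJB} showed that, with enough samples, each critical point is a global
maximizer or a strict saddle, and that the objective is geodesically strongly
concave near its maximizers. The second line concerns the \emph{iterates}. Wang,
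Jiang, Liu, and So \cite[Theorem 14]{WJLS} proved that the estimation error of
GPM decays geometrically to a threshold. Their proof, the only one we know, starts
from the error bound of Liu, So, and Wu \cite{LSW} for quadratic optimization
with orthogonality constraint (QPOC), which has a long proof of its own. It
classifies the critical points of the infinite-sample problem, derives quadratic
growth by Ekeland's principle, and converts the error bound into one for a
fixed-point residual. Ascent, cost-to-go, and safeguard estimates then give linear
convergence of an auxiliary noiseless iteration. Finally, a perturbation theorem
for polar factors transfers the result to GPM. This leads to the question: can
the \emph{actual} iteration be analyzed \emph{directly}, from first principles?

\paragraph{Our contributions}
We show that it can. A GPM update maximizes a simple model of the objective, so it
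does at least as well in that model as any competitor we care to name. We take a
rotation generated by a commutator $\Omega$. This gives a gain proportional to
$\|\Omega\|_F^2$, less a term quadratic in the residual
(Proposition~\ref{prop:ascent}). Applying $\Omega$ to one column at a time shows
that, near the ground truth, $\|\Omega\|_F^2$ dominates the optimality gap
(Lemma~\ref{lem:qpoc}). An induction gives the estimation bound
(Theorem~\ref{thm:main}), which contains \cite[Theorem 14]{WJLS} with its original
hypotheses and threshold (Corollary~\ref{cor:wjls}). The proof uses no result of
\cite{WJLS} or \cite{LSW}. It needs no critical points, Ekeland principle,
auxiliary iteration, or polar factors.

Several ingredients have precedents. The rotation is one step of the
discretization by Moore, Mahony, and Helmke \cite{MMH} of Brockett's
double-bracket flow \cite{B}; here it is only a test point. The use of convexity
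in analyzing GPM is from \cite{JNRS}, and the passage from gradient dominance to a
linear rate is the Polyak--\L ojasiewicz argument \cite{KNS}. Li and Feng
\cite{LF} use that argument with a commutator to bound the error of a different
noisy iteration. Bounding the gradient below by columnwise residuals is also a
step in \cite{LSW} (Proposition 6 of the preprint). That work treats all critical
points and repeated eigenvalues, whereas we need only the maximizers, where an
orthogonality relation finishes the estimate in one line. For the unweighted
Rayleigh quotient, angle-based analogues of Lemma~\ref{lem:qpoc} appear in
\cite{VL,AV,WHW}.

\section{Preliminaries and Population-Residual Decomposition}

This section recalls the setting of \cite{WJLS}. Let $d>K$ and
$\St(d,K)=\{X\in\R^{d\times K}:X^\top X=I\}$. The columns of $X$ are
$x_1,\dots,x_K$. We write $\ip{U}{V}=\tr(U^\top V)$, and $\|\cdot\|$,
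$\|\cdot\|_F$, $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius, and
nuclear norms.

\subsection{Heteroscedastic probabilistic PCA}

Let $Q=[q_1,\dots,q_K]\in\St(d,K)$ be the ground truth and let
$\Lambda=\diag(\lambda_1,\dots,\lambda_K)$ with $\lambda_1>\dots>\lambda_K>0$.
One observes $n=n_1+\dots+n_L$ independent samples
\[
y_{j,i}\sim\mathcal N(0,A+v_jI),\qquad A=Q\Lambda Q^\top,\qquad
1\le j\le L,\quad 1\le i\le n_j,
\]
where $\Lambda$ and the variances $v_j>0$ are known. With
$w_{j,k}=\lambda_k/(\lambda_k+v_j)$, maximum-likelihood estimation of $Q$ reads
\begin{equation}\label{eq:mle}
\max_{X\in\St(d,K)}\ \sum_{k=1}^K x_k^\top M_kx_k,\qquad
M_k=\frac1n\sum_{j=1}^L\frac{w_{j,k}}{v_j}\sum_{i=1}^{n_j}
\bigl(y_{j,i}y_{j,i}^\top-v_jI\bigr).
\end{equation}
Column signs are not identifiable, so the error is measured by
\[
d_F(X,Q)=\min_{s\in\{1,-1\}^K}\|X-Q\diag(s)\|_F .
\]

\subsection{Population-residual decomposition}

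We have $\mathbb E[M_k]=a_kA$, where $a_k=\sum_j n_jw_{j,k}/(nv_j)$ satisfies
$a_1>\dots>a_K>0$. Put $D=\diag(a_1,\dots,a_K)$ and $\Delta_k=M_k-a_kA$. The
objective in \eqref{eq:mle} is the sum of the \emph{residual part}
$\sum_kx_k^\top\Delta_kx_k$ and the \emph{population part}
\[
g(X)=\sum_{k=1}^K a_k\,x_k^\top Ax_k=\tr(X^\top AXD).
\]
Maximizing $g$ over $\St(d,K)$ is an instance of QPOC. From now on the
$\Delta_k$ are arbitrary deterministic matrices. With
$\lambda_{K+1}=a_{K+1}=0$ and minima over $1\le k\le K$, set
\[
\sigma^2=\sum_{k=1}^K\|\Delta_k\|^2,\quad
\ell=\lambda_1a_1,\quad
\mu=\min_k(\lambda_k-\lambda_{k+1}),\quad
\nu=\min_k(a_k-a_{k+1}),\quad
\tau=\min_k\frac{a_k-a_{k+1}}{\lambda_k-\lambda_{k+1}} .
\]

\section{Generalized Power Method}

Let $\mathcal M(X)=[M_1x_1,\dots,M_Kx_K]$. Given a stepsize $\alpha>0$ and
$X^0\in\St(d,K)$, GPM iterates
\begin{equation}\label{eq:gpm}\tag{GPM}
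X^{t+1}\in\mathcal P_{\St}\bigl(\alpha X^t+\mathcal M(X^t)\bigr),
\qquad t=0,1,\dots,
\end{equation}
where $\mathcal P_{\St}(W)$ is the set of points of $\St(d,K)$ nearest to $W$ in
the Frobenius norm. All points of $\St(d,K)$ have the same norm. Hence
$\mathcal P_{\St}(W)$ consists of the maximizers of $\ip{W}{\cdot}$, and
$2\ip{X}{Z-X}=-\|Z-X\|_F^2$ for $X,Z\in\St(d,K)$. It follows that every GPM update
of $X$ maximizes
\begin{equation}\label{eq:model}
m(Z)=2\ip{\mathcal M(X)}{Z-X}-\alpha\|Z-X\|_F^2
\end{equation}
over $Z\in\St(d,K)$. This is the only property of the update that we use.

\section{Theoretical Analysis and Main Results}

For $X\in\St(d,K)$, we track the population gap and a skew-symmetric commutator:
\[
G(X)=g(Q)-g(X),\qquad \Omega(X)=AB-BA,\quad\text{where } B=XDX^\top .
\]
Section~\ref{s:qpoc} bounds the distance by the gap and the gap by the commutator.
Section~\ref{s:ascent} bounds the progress of GPM below in terms of the
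commutator. Section~\ref{s:est} combines the two.

\subsection{Basic properties of QPOC}\label{s:qpoc}

We use the following classical inequality \cite{F}.

\begin{fact}[\textbf{Ky Fan}]\label{fact:fan}
If $A$ is symmetric and $x_1,\dots,x_p$ are orthonormal, then
$\sum_{k\le p}x_k^\top Ax_k$ is at most the sum of the $p$ largest eigenvalues
of $A$.
\end{fact}

\begin{lemma}[\textbf{Quadratic growth and gradient dominance}]\label{lem:qpoc}
Let $\delta\in(0,\sqrt2)$. There are constants $\bar\eta,\kappa>0$ such that every
$X\in\St(d,K)$ satisfies
\begin{align}
G(X)&\ge\bar\eta\,d_F^2(X,Q),\label{eq:qg}\\
\|\Omega(X)\|_F^2&\ge\kappa\,G(X)\qquad\text{if } d_F(X,Q)\le\delta.\label{eq:pl}
\end{align}
One may take $\bar\eta=\tau\mu^2/4$ and $\kappa=\mu^2\nu^2(1-\delta^2/2)^2/\ell$.
\end{lemma}

\begin{proof}
Define $\theta_k\in[0,\pi/2]$ by $\cos\theta_k=|q_k^\top x_k|$, so that
\begin{equation}\label{eq:dist}
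d_F^2(X,Q)=2\sum_k(1-\cos\theta_k)\le2\sum_k\sin^2\theta_k .
\end{equation}
Both claims come from the vectors $r_k=(A-\lambda_kI)x_k$. The symmetric matrix
$A-\lambda_kI$ annihilates $q_k$, and its other eigenvalues have modulus at least
$\mu$. Therefore
\begin{equation}\label{eq:res}
r_k\perp q_k,\qquad \|r_k\|\ge\mu\sin\theta_k .
\end{equation}

\emph{Proof of \eqref{eq:qg}.} Let $e_k=\lambda_k-x_k^\top Ax_k$. The partial sums
$e_1+\dots+e_p$ are nonnegative by Fact~\ref{fact:fan}. The sequence
$a_k-\tau\lambda_k$ is nonincreasing and vanishes at $k=K+1$. Summation by parts
thus gives $\sum_k(a_k-\tau\lambda_k)e_k\ge0$, and so
\[
G(X)=\sum_ka_ke_k\ge\tau\sum_k\lambda_ke_k
=\frac\tau2\|A-X\Lambda X^\top\|_F^2\ge\frac\tau2\sum_k\|r_k\|^2 .
\]
The second equality follows by expanding the square, and the last step uses
$(A-X\Lambda X^\top)x_k=r_k$. Now apply \eqref{eq:res} and \eqref{eq:dist}.

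\emph{Proof of \eqref{eq:pl}.} The symmetric matrix $a_kI-B$ annihilates $x_k$,
and its other eigenvalues have modulus at least $\nu$. Hence
$\Omega(X)x_k=(a_kI-B)Ax_k=(a_kI-B)r_k$. Since $r_k\perp q_k$, we also have
$|x_k^\top r_k|\le\|r_k\|\sin\theta_k$. Consequently,
\[
\|\Omega(X)x_k\|^2\ge\nu^2\bigl(\|r_k\|^2-(x_k^\top r_k)^2\bigr)
\ge\nu^2\|r_k\|^2\cos^2\theta_k\ge\mu^2\nu^2\sin^2\theta_k\cos^2\theta_k .
\]
By \eqref{eq:dist}, $\cos\theta_k\ge1-\delta^2/2>0$, so summing over $k$ gives
$\|\Omega(X)\|_F^2\ge\kappa\ell\sum_k\sin^2\theta_k$. Finally,
$x_k^\top Ax_k\ge\lambda_k\cos^2\theta_k$ gives
$G(X)\le\ell\sum_k\sin^2\theta_k$.
\end{proof}

\subsection{Sufficient ascent of GPM}\label{s:ascent}

The next estimate is the core of the proof. It holds on all of $\St(d,K)$ and for
residuals of any size.

\begin{proposition}[\textbf{Ascent by comparison with a rotation}]\label{prop:ascent}
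Let $\alpha>0$, $X\in\St(d,K)$, and
$Y\in\mathcal P_{\St}(\alpha X+\mathcal M(X))$. Then
\begin{equation}\label{eq:ascent}
g(Y)-g(X)\ge\frac{\|\Omega(X)\|_F^2}{4(\ell+2\alpha)}-\frac{2\sigma^2}{\alpha}.
\end{equation}
\end{proposition}

\begin{proof}
Write $\mathcal M(X)=AXD+R$ with $R=[\Delta_1x_1,\dots,\Delta_Kx_K]$. Since
$\|R\|_F\le\sigma$, we have $|2\ip{R}{Z-X}|\le\alpha\|Z-X\|_F^2+\sigma^2/\alpha$.
Thus the model \eqref{eq:model} satisfies, for all $Z$,
\[
2\ip{AXD}{Z-X}-2\alpha\|Z-X\|_F^2-\frac{\sigma^2}\alpha
\ \le\ m(Z)\ \le\ 2\ip{AXD}{Z-X}+\frac{\sigma^2}\alpha .
\]
The function $g$ is convex on $\R^{d\times K}$, so
$g(Y)-g(X)\ge2\ip{AXD}{Y-X}$. Together with $m(Y)\ge m(Z)$, this yields
\begin{equation}\label{eq:compare}
g(Y)-g(X)\ge2\ip{AXD}{Z-X}-2\alpha\|Z-X\|_F^2-\frac{2\sigma^2}\alpha
\qquad\text{for all } Z\in\St(d,K).
\end{equation}

Let $\Omega=\Omega(X)$ and take $Z=e^{s\Omega}X\in\St(d,K)$ with $s>0$. The matrix
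$\Omega$ is unitarily diagonalizable with purely imaginary eigenvalues. The scalar
bounds $|e^{\mathrm iu}-1|\le|u|$ and $|e^{\mathrm iu}-1-\mathrm iu|\le u^2/2$ for
real $u$ therefore give
\[
\|Z-X\|_F\le\|e^{s\Omega}-I\|_F\le s\|\Omega\|_F,\qquad
\|e^{s\Omega}-I-s\Omega\|_*\le\frac{s^2}2\|\Omega\|_F^2 .
\]
The skew-symmetric part of $AB$ is $\Omega/2$, so
$2\ip{AB}{\Omega}=\|\Omega\|_F^2$. Using $|\ip UV|\le\|U\|\|V\|_*$ and
$\|AB\|\le\ell$, we get
\[
2\ip{AXD}{Z-X}=2\ip{AB}{e^{s\Omega}-I}\ge(s-\ell s^2)\|\Omega\|_F^2 .
\]
The right-hand side of \eqref{eq:compare} is then at least
$\bigl(s-(\ell+2\alpha)s^2\bigr)\|\Omega\|_F^2-2\sigma^2/\alpha$. Choosing
$s=1/(2\ell+4\alpha)$ gives \eqref{eq:ascent}.
\end{proof}

\subsection{Estimation performance of GPM}\label{s:est}

Fix $\alpha>0$ and $\delta\in(0,\sqrt2)$. Let $\bar\eta,\kappa>0$ be \emph{any}
constants satisfying \eqref{eq:qg} and \eqref{eq:pl}, for instance those in
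Lemma~\ref{lem:qpoc}. Put $\delta_1=\delta^2\bar\eta$, and let $\gamma\in(0,1)$ be
any number with
\begin{equation}\label{eq:gamma}
1-\gamma\le\frac{\kappa}{4(\ell+2\alpha)} .
\end{equation}

\begin{theorem}[\textbf{Estimation performance}]\label{thm:main}
If $G(X^0)\le\delta_1$ and $2\sigma^2/\alpha\le(1-\gamma)\delta_1$, then the
iterates of \eqref{eq:gpm} satisfy
\begin{equation}\label{eq:main}
\bar\eta\,d_F^2(X^t,Q)\le G(X^t)\le\gamma^t\,G(X^0)
+\frac{2\sigma^2}{\alpha(1-\gamma)}\qquad\text{for all } t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $G(X^t)\le\delta_1$. By \eqref{eq:qg}, $G(X^t)\ge0$ and
$d_F(X^t,Q)\le\delta$. Hence \eqref{eq:ascent}, \eqref{eq:pl}, and
\eqref{eq:gamma} give
\begin{equation}\label{eq:rec}
G(X^{t+1})\le\gamma\,G(X^t)+\frac{2\sigma^2}\alpha\le\delta_1 .
\end{equation}
By induction, \eqref{eq:rec} holds for all $t$. Unroll it and apply
\eqref{eq:qg}.
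\end{proof}

A comparison of constants now gives the theorem of Wang, Jiang, Liu, and So in its
original form.

\begin{corollary}[\textbf{Theorem 14 of} \cite{WJLS}]\label{cor:wjls}
Let $\delta\in(0,\sqrt2/2)$ and $\alpha>0$ satisfy
$c=\lambda_Ka_K-\lambda_1a_1\delta-\alpha>0$, and choose any $\gamma\in(0,1)$ with
\eqref{eq:gamma} and $1-\gamma\le\alpha/\ell$. Let $L_g$ be a Lipschitz constant of
$g$ on $\St(d,K)$, and put $\varepsilon=\sum_k\|\Delta_k\|$. Assume\\
{\rm(a)} (\textbf{Initialization}) $g(Q)-g(X^0)\le\delta_1$;\\
{\rm(b)} (\textbf{Residual size})
$\varepsilon\le\dfrac{2c(1-\gamma)\delta_1}{2L_g+(1-\gamma)\delta_1}$.\\
Then, with $\delta_2=2L_g\varepsilon/(2c-\varepsilon)$, the iterates of
\eqref{eq:gpm} satisfy
\[
d_F^2(X^{t+1},Q)\le\frac{g(Q)-g(X^0)}{\bar\eta}\,\gamma^{t+1}
+\frac{\delta_2}{(1-\gamma)\bar\eta}\qquad\text{for all } t\ge0 .
\]
\end{corollary}

\begin{proof}
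Condition (b) gives $\varepsilon<2c$ and rearranges to
$\delta_2\le(1-\gamma)\delta_1$. By Theorem~\ref{thm:main}, it suffices to show
that $2\sigma^2/\alpha\le\delta_2$. Replace the first column of $Q$ by a unit
vector orthogonal to all the $q_k$. The resulting $X$ has $G(X)=\ell$ and
$d_F(X,Q)=\|X-Q\|_F=\sqrt2$. Hence $\bar\eta\le\ell/2$ and
$L_g\ge\ell/\sqrt2\ge c/\sqrt2$, which give $\delta_1\le\ell/4$ and
$\delta_2\ge\varepsilon/\sqrt2$. Therefore
\[
2\sigma^2\le2\varepsilon^2\le4\delta_2^2\le4(1-\gamma)\delta_1\delta_2
\le(1-\gamma)\ell\,\delta_2\le\alpha\delta_2 .\qedhere
\]
\end{proof}

The proof is now complete. The following comments compare the result with
\cite{WJLS}.

\begin{enumerate}
\item[i)] \emph{No constant is weakened.} The statements in \cite{WJLS} assert
only that suitable $\delta$, $\bar\eta$, and $\gamma$ exist.
Corollary~\ref{cor:wjls} allows every $\delta$ and $\bar\eta$ admitted there. It
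also allows the particular rate $\gamma=1-\alpha/(\eta_1^2\beta_4^2\beta_3)$
constructed in the proof of \cite[Proposition 13]{WJLS}. In that construction
$\eta_1\ge4\eta$, and on the set $d_F(X,Q)\le\delta$ the constants satisfy
\[
d_F(X,Q)\le\eta\|\operatorname{grad}g(X)\|_F,\qquad
G(X)\le\beta_3\,d_F^2(X,Q),\qquad \|\alpha X+AXD\|\le\beta_4 .
\]
Since $\operatorname{grad}g(X)=(2I-XX^\top)\Omega(X)X$, inequality \eqref{eq:pl}
holds with $\kappa=1/(4\eta^2\beta_3)$. Taking $X=Q$ shows that
$\beta_4\ge\ell+\alpha$. Thus
\[
1-\gamma\le\frac{\alpha\kappa}{4(\ell+\alpha)^2}
\le\frac\alpha\ell\cdot\frac{\kappa}{4(\ell+2\alpha)} .
\]
The first factor is less than $1$ because $c>0$. The second is at most $1$, by
\eqref{eq:pl} and \eqref{eq:ascent} with $\sigma=0$, since $g(Y)-g(X)\le G(X)$.
So this $\gamma$ meets both requirements of the corollary.

\item[ii)] \emph{The threshold improves.} With the other parameters fixed,
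Corollary~\ref{cor:wjls} gives $\limsup_td_F(X^t,Q)=O(\sqrt\varepsilon)$ as
$\varepsilon\to0$, whereas Theorem~\ref{thm:main} gives
\[
\limsup_{t\to\infty}d_F(X^t,Q)\le
\sigma\sqrt{\frac{2}{\alpha(1-\gamma)\bar\eta}}=O(\varepsilon).
\]
In \cite[Lemma 15]{WJLS} this order is obtained for global maximizers of
\eqref{eq:mle}, and a tighter bound for the iterates is left to future work.

\item[iii)] \emph{The range is wider.} Theorem~\ref{thm:main} does not require
$c>0$, so any $\alpha>0$ and any $\delta<\sqrt2$ may be used. When all $\Delta_k$
vanish, \eqref{eq:rec} and \eqref{eq:main} give the linear convergence of the
noiseless iteration \cite[Theorem 10]{WJLS}, with the same $\gamma$.
\end{enumerate}

\section{Concluding Remarks}

The estimation guarantee of GPM for HPPCA follows from one comparison with a
rotation and two columnwise estimates. We have not addressed convergence of the
iterates to a maximizer of \eqref{eq:mle}, or random initialization. For the
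latter, Proposition~\ref{prop:ascent} and the growth bound \eqref{eq:qg} are
already global. The initialization is used only to keep the overlaps
$|q_k^\top x_k^t|$ away from zero, so controlling these overlaps from a random
start is a natural next step.

\end{document}
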